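# No Set-Based GNN Computes All Graph Polynomials of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The SetGNN of Zhao, Härtel, Shah and Akoglu replaces the node tuples of higher-order GNNs by sets of at most $k$ nodes. We ask which polynomials in the edge weights it can compute when its layers are polynomial or smooth. A network on $(w+1)$-tuples computes the homomorphism polynomial of every pattern of treewidth $w$. We show that no set size achieves this. There is an absolute constant $w$ such that, for every $k$, some pattern with at most $k+w$ nodes and treewidth at most $w$ is computed by no SetGNN of size $k$, whatever its depth, width and base encoder. For link outputs the failure is explicit: no SetGNN of any size computes $A_1A_2A_3A_4+A_4A_3A_2A_1$. For node outputs, the whole hierarchy computes a vanishing fraction of the multilinear polynomials in infinitely many degrees. The unbounded loss comes from forbidding repeated nodes, since multisets of size $O(w^2)$ suffice for all patterns of treewidth $w$.

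## 1 Introduction

Higher-order GNNs modelled on the Weisfeiler-Leman (WL) hierarchy keep one embedding per $k$-tuple of nodes, which is expensive. Zhao et al. [1] reduce the cost by dropping first the order inside a tuple and then its repeated entries. Their $(k,c)(\le)$-SetGNN encodes each small induced subgraph with a base GNN and passes messages between sets that differ in one node. They conjecture that neither step weakens the corresponding isomorphism test.

An isomorphism test describes which inputs a network can tell apart. For regression one also wants to know which functions it can compute. For tuples, treewidth answers both questions [5, 6, 7]: the network evaluates a large pattern piece by piece, holding a few nodes at a time. It is natural to expect that sets can do the same once they are allowed to be somewhat larger. We therefore ask:

> *How large must the sets be for SetGNN to compute every graph polynomial that a network on $j$-tuples computes?*

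**Present Work.** Once $j$ exceeds an absolute constant, no set size is enough. We work with real edge weights and polynomial or smooth layers.

- **First**, we give a link-level polynomial of degree four that 3-tuples compute and sets of any size do not (Sec. 4.1).
- **Second**, as our main result, we construct arbitrarily large patterns of bounded treewidth that SetGNN computes only when one set can hold the entire pattern (Sec. 4.2). This yields pairs of weighted graphs that all SetGNNs with smaller sets confuse up to any prescribed degree (Sec. 4.3).
- **Third**, we show that, measured by dimension, message passing between sets adds almost nothing to what the base encoder supplies (Sec. 4.4).
- **Fourth**, we show that allowing repetitions reduces the overhead to quadratic (Sec. 4.5).

## 2 Related Work

**Set-based GNNs.** Morris et al. [2] introduced message passing on $k$-sets, and Zhao et al. [1] use all sets of size at most $k$. Both are analysed through isomorphism tests. We know of no earlier result that separates all set sizes from one fixed tuple size.

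**Polynomial expressiveness.** The WL hierarchy is characterised by homomorphism counts from graphs of bounded treewidth [5, 6]. Geerts and Reutter [7] relate tuple networks to tensor expressions of bounded treewidth. Puny et al. [8] proposed grading GNNs by the equivariant polynomials they compute, and analysed node-based and edge-based models on unweighted inputs. We take this viewpoint from them, but require identities in real weights. Lower bounds for symmetric circuits computing homomorphism polynomials rely on unbounded width of the patterns [9], whereas our patterns have bounded pathwidth and degree. Separation and approximation power are known to differ for shallow equivariant networks [10]. Our bounds hold at every depth.

**Algebraic reconstruction.** The closest result is due to Thiéry [11]. He disproved a conjecture of Pouzet by showing that, for $11\le n\le18$, the invariants of weighted $n$-node graphs are not generated by those of their proper induced subgraphs. In our terms this is a lower bound for SetGNN with no message passing. We borrow his idea of counting dimensions. Message passing produces a much larger algebra, which contains the homomorphism polynomial of every forest already at $k=2$. We therefore count inside a window of constant size and then chain many windows together.

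**Jordan algebras.** The expression $A_1A_2A_3A_4+A_4A_3A_2A_1$ is Cohn's *tetrad*, which is not a polynomial in the Jordan product $XY+YX$ [12]. The WL algorithm with the Jordan product in place of matrix multiplication is studied in [13]. Theorem 1 adapts the classical antisymmetrisation argument for tetrads. It must also exclude entrywise products, larger sets and arbitrary base encoders.

## 3 The polynomials of a set network: $\mathcal F_k$

We recall SetGNN (Sec. 3.1) and describe the polynomials available to it (Sec. 3.2). Proofs are in Appendix A.

**Notation:** A *weighted graph* is a symmetric real matrix $A=(a_{uv})$ on $[n]=\{1,\dots,n\}$ with zero diagonal, and $A[S]$ is its restriction to $S$. Multigraphs have no loops. For a multigraph $G$ on $[n]$, let $a^G=\prod_{uv\in E(G)}a_{uv}$. The homomorphism polynomial of a multigraph $F$ is
$$\hom(F,A)=\sum_{\varphi:V(F)\to[n]}\ \prod_{uv\in E(F)}a_{\varphi(u)\varphi(v)} .$$
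For a multigraph $P$ without isolated nodes, $\mathrm{sub}_P(S)$ is the sum of $a^G$ over all copies $G$ of $P$ inside $S$. The empty $P$ gives $1$. These polynomials span the permutation-invariant polynomials of $A[S]$. In Theorem 1 the input has four channels $A_1,\dots,A_4$, and each edge of $P$ is coloured by a channel. Everywhere else there is one channel.

### 3.1 Preliminaries: SetGNN

A SetGNN of size $k$ keeps an embedding for every set $S$ with $|S|\le k$. It initialises this embedding with a *base encoder*, which is a permutation-invariant function of $A[S]$. Its layers, in both the parallel and the sequential version of [1], compose MLPs that may depend on $|S|$ with sums over left and right neighbours:
$$(\mathsf Lf)(S)=\sum_{v\in S}f(S\setminus\{v\}),\qquad (\mathsf Rf)(S)=\sum_{v\notin S}f(S\cup\{v\}).$$
We store graph-level values at $S=\emptyset$. Sum pooling over $j$-sets is then $\mathsf R^j/j!$, and the readout is one more MLP.

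We treat $A$ as a complete graph with edge features, so every set is connected and the parameter $c$ of [1] has no effect.

### 3.2 From Networks to Polynomials: Taking Taylor Coefficients

A *$j$-feature* assigns a polynomial in $A$ to every $j$-set. Graph, node and link outputs correspond to $j=0,1,2$.

**Definition.** $\mathcal F_k$ is the smallest family of $j$-features, $0\le j\le k$, that contains every $\mathrm{sub}_P$ at every level $j$ and is closed under linear combinations, pointwise products, $\mathsf L$ and $\mathsf R$.

Coefficients may depend on $n$. Call a SetGNN *smooth* if its base encoder and MLPs are $C^\infty$. This covers polynomial, tanh and GELU activations.

**Lemma 1.** *In a smooth SetGNN of size $k$, every homogeneous Taylor component at $A=0$ of every output coordinate lies in $\mathcal F_k$.*

So no smooth SetGNN of size $k$ computes a polynomial outside $\mathcal F_k$, even near $A=0$. Nor can such networks approximate it together with its derivatives, because each homogeneous part of $\mathcal F_k$ is finite-dimensional and hence closed.

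The family $\mathcal F_k$ contains $\hom(F,\cdot)$ whenever $|V(F)|\le k$, by pooling base features. Message passing gives more. For a 1-feature $f$,
$$\sum_v a_{uv}f(v)=\big(\mathsf R(a\cdot\mathsf Lf)-f\cdot\mathsf Ra\big)(u),$$
so $\mathcal F_2$ contains $\hom(F,\cdot)$ for every forest $F$. Expanding $\mathsf R(\mathsf LA_1\cdot\mathsf LA_2)$ shows similarly that the link feature $A_1A_2+A_2A_1$ lies in $\mathcal F_3$.

## 4 An unbounded gap: sets versus tuples

### 4.1 Links: An Explicit Obstruction

A network on 3-tuples, or a PPGN [3], can multiply matrices. Sets cannot follow it beyond three factors.

**Theorem 1.** *Let $n\ge10$. For every $k$, including $k=n$, the 2-feature*
$$T(\{u,v\})=(A_1A_2A_3A_4+A_4A_3A_2A_1)_{uv}$$
*does not lie in $\mathcal F_k$.*

The target is symmetric in $u$ and $v$, so the obstruction does not come from the output being unordered. A base encoder on five nodes sees every path of length four, but it cannot report the path to its two end nodes alone.

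### 4.2 From Links to Graphs: Chaining the Obstruction

A single graph-level polynomial cannot defeat every $k$, since large sets contain its pattern. Our main theorem gives patterns of bounded width for which this is the only way to succeed.

**Theorem 2.** *There is an absolute constant $w$ with the following property. For every $k\ge1$ there is a connected simple graph $F$ on $N$ nodes, where $k<N\le k+w$, with pathwidth and maximum degree at most $w$, such that for every $n\ge N$,*
$$\hom(F,\cdot)\notin\mathcal F_{N-1}.$$

The set size is exact, because $\hom(F,\cdot)\in\mathcal F_N$. A SetGNN for $F$ thus has at least $\binom nN$ supernodes. A network on $(w+1)$-tuples computes all these polynomials with $n^{w+1}$ supernodes.

The pattern is a necklace of blocks of constant size. A SetGNN computation either assembles some block from several base features, or glues two whole blocks at a node. In both cases it must sum over many ways of attaching the parts. We show that these sums span a proper subspace of the space of blocks. We then multiply copies of a linear functional that vanishes on this subspace, one copy for each block.

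### 4.3 From Computing to Distinguishing: Bounding the Degree

The missing polynomial cannot be recovered by a more powerful readout from features of bounded degree.

**Theorem 3.** *Let $F$ and $N$ be as in Theorem 2. For every $d$ there are integer-weighted graphs $A,B$ with equally many nodes such that $\hom(F,A)\ne\hom(F,B)$, while every 0-feature in $\mathcal F_{N-1}$ of degree at most $d$ agrees on $A$ and $B$.*

As $\varepsilon\to0$, one fixed tuple network separates $\varepsilon A$ from $\varepsilon B$ by a constant times $\varepsilon^{|E(F)|}$. By Lemma 1, each smooth SetGNN of size below $N$ separates them by only $O(\varepsilon^{d+1})$, and $d$ can be chosen arbitrarily large.

### 4.4 The Role of the Base Encoder

Call a polynomial *multilinear* if it has degree at most one in each $a_{uv}$. For $n>2m$, let $u_0(m)$ and $u_1(m)$ be the dimensions of the spaces of homogeneous multilinear equivariant 0-features and 1-features of degree $m$. They count the simple graphs and the rooted simple graphs with $m$ edges (Appendix A.2).

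**Theorem 4.** *Fix $\varepsilon>0$ and $j\ge1$. Each of the following holds for infinitely many $m$, for all $n>2m$ and all $k$.*

1. *The homogeneous multilinear 1-features of degree $m$ in $\mathcal F_k$ span a space of dimension at most $\varepsilon u_1(m)$.*
2. *If the base features are restricted to $\hom(H,A[S])$ with $H$ of treewidth at most $j$, then the homogeneous multilinear 0-features of degree $m$ that they generate span a space of dimension at most $\varepsilon u_0(m)$.*

Part 2 with $j=1$ covers smooth message-passing encoders, such as a smooth version of the GIN encoder [4] used in [1]. With such an encoder, increasing $k$ never makes the network polynomially complete, even for graph outputs.

### 4.5 From Sets Back to Multisets: Restoring Repetition

Consider the same network on multisets $M$ with at most $K$ elements. Now $\mathsf L$ sums over removing one copy of a node in the support, and $\mathsf R$ sums over adding one copy of any node. The base encoder sees the multiplicities, as does the initial colour of MultisetWL in [1].

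**Theorem 5.** *With $K=(w+1)(w+2)/2$, the polynomial multiset network computes $\hom(F,\cdot)$ for every $F$ of treewidth at most $w$.*

For polynomial computation, dropping order therefore costs at most a quadratic increase in size, while no increase compensates for dropping repetition as well.

## 5 Conclusion

No level of the SetGNN hierarchy computes all the polynomials of one fixed tuple network, and allowing repeated nodes repairs this.

The results concern real edge weights and smooth layers. They do not decide the conjectures of [1] about the discrete tests, and they do not exclude uniform approximation by ReLU networks or by smooth networks with growing derivatives. Our proof gives no small value of $w$. It remains open whether treewidth two already suffices in Theorem 2, as it does for links.

## A Appendix

### A.1 Terms and Histories

*Proof of Lemma 1.* The Taylor components of a base encoder are invariant polynomials of $A[S]$, so they lie in $\mathcal F_k$. The operators $\mathsf L$ and $\mathsf R$ act on each component separately. At $A=0$ every embedding depends only on $|S|$, so an MLP is expanded around the same point for all sets of one size. Each component of its output is therefore one fixed polynomial in the components of its inputs. Induction over the network finishes the proof. ∎

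A *term* is a rooted tree of gates, each with a level in $\{0,\dots,k\}$. A leaf carries a multigraph $P$ and computes $\mathrm{sub}_P$. A product gate has two children of its own level. An $\mathsf L$-gate has one child one level lower, and an $\mathsf R$-gate has one child one level higher. Terms span $\mathcal F_k$, and each term is homogeneous in every channel.

A *history* $h$ of a term $\tau$ assigns to each gate $\nu$ a set $S_\nu\subseteq[n]$ whose size is the level of $\nu$, subject to three rules:

- The children of a product gate receive the set of their parent.
- The child of an $\mathsf L$-gate receives a subset of the set of its parent.
- The child of an $\mathsf R$-gate receives a superset.

A history also picks, at each leaf, a copy of that leaf's multigraph inside its set. Let $G(h)$ be the union of these copies, with multiplicities. Expanding all sums gives
$$\tau(S)=\sum_{h\text{ with root set }S}a^{G(h)}.$$

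**Lemma 2.**

*(a) Let $\pi\in\mathrm{Sym}([n])$ satisfy $\pi(S_\nu)=S_\nu$. Applying $\pi$ to all sets and copies at and below $\nu$ gives a history with the same root set.*

*(b) If exactly one leaf of $\tau$ carries a nonempty multigraph $P$, then $\tau(S)=\sum_G c(|V(G)\cap S|)\,a^G$ for some function $c$, where $G$ ranges over the copies of $P$ in $[n]$.*

*Proof.* (a) The rules below $\nu$ are invariant under $\pi$, and the rest of the tree sees only $S_\nu$.

(b) We have $\tau(S)=\sum_{S'}\kappa(S,S')\,\mathrm{sub}_P(S')$ for a kernel $\kappa$ invariant under $\mathrm{Sym}([n])$. The coefficient of $a^G$ is $\sum_{S'\supseteq V(G)}\kappa(S,S')$, which depends only on $|V(G)\cap S|$. ∎

### A.2 Windows and Mixtures

For $r\in\{0,1,2\}$, an *$r$-graph* is a simple graph with $r$ distinct labelled *terminals* in which every other node has an edge. Those other nodes are called *interior*. Let $\mathcal V_r(m)$ be the real vector space whose basis is the set of isomorphism classes of $r$-graphs with $m$ edges. Let $u_r(m)$ be its dimension. Below, $C$ denotes an absolute constant.

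**Lemma 3.**

*(a) $u_r(m)\ge m^{m-o(m)}$.*

*(b) At most $C^mm^{0.995m}$ classes have more than $m/100$ interior nodes.*

*(c) $u_{r-1}(m)=o(u_r(m))$ for $r=1,2$.*

*Proof.* (a) Put $v=\lfloor m/\ln m\rfloor$. For large $m$,
$$u_r(m)\ge u_0(m)\ge\frac1{v!}\binom{\binom v2}{m}\ge e^{-m}\Big(\frac m{3\ln^2m}\Big)^m .$$

(b) Delete isolated terminals, leaving $v$ nodes with $m/100<v\le2m$. A spanning forest has $f\ge v/2>m/200$ edges, and there are at most $4^v$ unlabelled forests on $v$ nodes. The other edges can be chosen in at most $(2m^2)^{m-f}/(m-f)!\le(2m)^{m-f}e^m$ ways. The terminals can be placed in at most $(2m+1)^2$ ways. Sum over $v$.

(c) Suppose the automorphism group of an $(r-1)$-graph has at least $m^{1/3}$ orbits on the interior. Turning an interior node into the $r$-th terminal then gives at least $m^{1/3}$ different $r$-graphs, each of which determines the original. So there are at most $u_r(m)/m^{1/3}$ such classes.

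By Burnside's lemma, every other $(r-1)$-graph has an automorphism $\sigma$ that fixes fewer than $m^{1/3}$ interior nodes. By (a) and (b), we may assume it has at most $m/100$ interior nodes. For large $m$, the map $\sigma$ then fixes at most $(m^{1/3}+1)^2+m/200\le m/10$ edges, so it has at most $0.55m$ edge orbits. The graph is determined by the cycle type of $\sigma$ and one edge from each orbit. This leaves at most
$$2^m\sum_{i\le0.55m}\frac{m^{2i}}{i!}\le C^mm^{0.55m}$$
classes, which is $o(u_r(m))$ by (a). ∎

A *window* is a pair $(I,Z)$ of disjoint node sets, where $Z$ consists of $r$ labelled terminals. For a multigraph $G$ with $m$ edges on $I\cup Z$, let $[G]\in\mathcal V_r(m)$ be its class if $G$ is simple and covers $I$. Otherwise let $[G]=0$.

A *mixture* is a vector
$$\sum_{\pi\in\Gamma}[\pi G_1+G_2],$$
where $G_1$ and $G_2$ are multigraphs on $I\cup Z$ with $s$ and $m-s$ edges, and one of the following holds.

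- *Balanced:* $0.49m\le s\le0.99m$, and $\Gamma=\mathrm{Sym}(X)\times\mathrm{Sym}(I\setminus X)$ for some $X\subseteq I$.
- *Heavy:* $0.99m<s<m$, and $\Gamma=\mathrm{Sym}(X)$, where $X$ is the set of interior nodes covered by $G_1$.

**Lemma 4.** *For each $r$ there is an infinite sequence of values of $m$ along which the span of all mixtures has dimension $o(u_r(m))$.*

*Proof.* Write $u=u_r$ and $\rho_s=(u(s)/\sqrt{s!})^{1/s}$. By Lemma 3(a), $\rho_s\to\infty$. Hence infinitely many $m$ satisfy $\rho_m\ge\rho_s$ for all $1\le s\le m$. For these $m$ and $0<s<m$,
$$u(s)\,u(m-s)\le\rho_m^m\sqrt{s!\,(m-s)!}=u(m)\binom ms^{-1/2}.\tag{1}$$
In a nonzero mixture, $G_1$ and $G_2$ are simple. We regard each as an $r$-graph by ignoring the interior nodes it does not cover. We treat three kinds of mixtures.

*Mixtures with $|I|>m/100$.* By Lemma 3(a) and (b), these lie in a subspace of dimension $o(u(m))$.

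*Balanced mixtures with $|I|\le m/100$.* Such a mixture is determined by $|I|$, $|X|$ and the classes of $G_1$ and $G_2$ with their nodes in $X$ marked. Indeed, given two instances with the same data, relabel $I$ so that $X$ and $G_2$ coincide. The two versions of $G_1$ then lie in one $\Gamma$-orbit. In the balanced range $\binom ms\ge100^{m/100}$. By (1), the number of these mixtures is at most
$$m^3\,4^{m/100}\,10^{-m/100}\,u(m)=o(u(m)).$$

*Heavy mixtures.* If the mixture is nonzero, then $G_2$ covers $I\setminus X$. By the same relabelling, the mixture is determined by the class of $G_1$ and the class of $G_2$ with its nodes in $X$ marked. Put $j=m-s$, so that $G_2$ covers at most $2j$ nodes. By (1) and $\binom mj\ge(m/j)^j$, the number of these mixtures is at most
$$\sum_{1\le j<m/100}4^ju(j)\,u(m-j)\le u(m)\sum_{1\le j<m/100}\big(4\sqrt{j/m}\big)^j .$$
The $j$-th summand is at most $0.4^j$ and tends to $0$ for fixed $j$. So the last sum is $o(1)$. ∎

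A history $h$ *fits* the window $(I,Z)$ if exactly $m$ edges of $G(h)$ lie inside $I\cup Z$ and no other edge meets $I$. These $m$ *window edges* form a multigraph $B(h)$. The *profile* of $h$ lists how many window edges each leaf contributes.

**Lemma 5.** *Fix a term, a root set, a window and a profile with at least two nonzero entries. The fitting histories with this profile can be partitioned into classes such that, in each class:*

1. *every leaf contributes the same non-window edges throughout the class;*
2. *$\sum_h[B(h)]$ is a scalar multiple of a mixture.*

*Proof.* Call the number of window edges at or below a gate its *load*. Start at the root and repeatedly move to a child of largest load, breaking ties in a fixed way. Stop at the first gate $\nu$ that is a leaf or has load at most $0.99m$. This gate depends only on the profile. Let $G_1$ consist of the window edges at or below $\nu$, and let $G_2$ consist of the other window edges.

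If the load of $\nu$ is at most $0.99m$, then it exceeds $0.495m$. In this case put $X=S_\nu\cap I$ and $\Gamma=\mathrm{Sym}(X)\times\mathrm{Sym}(I\setminus X)$.

Otherwise $\nu$ is a leaf with load strictly between $0.99m$ and $m$. In this case let $X\subseteq S_\nu$ be the set of interior nodes covered by $G_1$, and put $\Gamma=\mathrm{Sym}(X)$.

In both cases $\Gamma$ preserves $S_\nu$, so it acts at and below $\nu$ by Lemma 2(a). It moves only nodes of $I$. It therefore fixes all non-window edges and preserves the profile. It also preserves $X$, so the orbits partition the histories. The sum of $[B(h)]$ over an orbit is $\sum_{\pi\in\Gamma}[\pi G_1+G_2]$ divided by the order of a stabiliser. ∎

### A.3 Proofs of Theorems

#### A.3.1 Proof of Theorem 1

Suppose $T\in\mathcal F_k$. Then $T$ is a linear combination of terms that use each channel exactly once. Define
$$\mathrm{Alt}f=\sum_{\sigma\in S_4}\mathrm{sgn}(\sigma)\,f(A_{\sigma(1)},\dots,A_{\sigma(4)}).$$
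If $f$ is invariant under exchanging two channels, then $\mathrm{Alt}f=0$. Reversing four factors is an even permutation, so $\mathrm{Alt}\,T=2s$, where
$$s=\sum_\sigma\mathrm{sgn}(\sigma)\,(A_{\sigma(1)}A_{\sigma(2)}A_{\sigma(3)}A_{\sigma(4)})_{uv}.$$
From now on, restrict to inputs in which every row of every $A_i$ sums to zero. There are three kinds of terms $\tau$.

*Some leaf has at least two edges and is not the path with four edges.* Its underlying multigraph has an automorphism that exchanges two edges and fixes the others. This is clear if it has parallel edges. Writing $P_i$ for the path on $i$ nodes, the simple cases are:

- two edges: $P_3$, $2K_2$;
- three edges: $K_3$, $P_4$, $K_{1,3}$, $P_3+K_2$, $3K_2$;
- four edges: $C_4$, a triangle with a pendant edge, $K_{1,4}$, $K_{1,3}$ with one edge subdivided, $K_3+K_2$, $P_4+K_2$, $K_{1,3}+K_2$, $2P_3$, $P_3+2K_2$, $4K_2$.

Each has such an automorphism. Hence $\mathrm{Alt}\,\tau=0$.

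*Every leaf has at most one edge.* Let $e_i(S)$ be the total weight of channel $i$ inside $S$. Since the row sums vanish,
$$\mathsf Le_i(S)=(|S|-2)\,e_i(S),\qquad\mathsf Re_i(S)=(n-|S|-2)\,e_i(S).$$
Subterms without edges are constant, so every subterm with one edge is a multiple of some $e_i$. Some product gate has two children with one edge each. It computes a multiple of $e_ie_j$, which is symmetric in channels $i$ and $j$. Hence $\mathrm{Alt}\,\tau=0$.

*One leaf is the path with four edges.* For $X\subseteq\{u,v\}$, let
$$q_X=\sum_\sigma\mathrm{sgn}(\sigma)\sum_{\substack{x_0,\dots,x_4\text{ distinct}\\X\subseteq\{x_0,\dots,x_4\}}}\ \prod_{i=1}^4(A_{\sigma(i)})_{x_{i-1}x_i}.$$
By Lemma 2(b), $\mathrm{Alt}\,\tau$ is a linear combination of $q_\emptyset$, $q_u+q_v$ and $q_{uv}$.

It follows that there are constants $\alpha,\beta,\gamma$ with
$$s=\alpha q_\emptyset+\beta(q_u+q_v)+\gamma q_{uv}\tag{2}$$
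on all inputs with zero row sums.

We test (2) on two inputs, padded with isolated nodes. The *path input* has nodes $(i,\epsilon)$ with layer $i\in\{0,\dots,4\}$ and sign $\epsilon=\pm1$. Channel $i$ has weight $\epsilon\epsilon'$ between $(i-1,\epsilon)$ and $(i,\epsilon')$, and is zero elsewhere. The *cycle input* is the same with layers taken modulo $4$. Both have zero row sums. The weight of a walk along these edges is the product of the signs of its two ends.

In the path input, a walk that uses each channel once runs between layers $0$ and $4$. Its weight cancels in the sum unless both ends are prescribed.

In the cycle input, such a walk with distinct nodes goes once around, from $(i,\epsilon)$ to $(i,-\epsilon)$, and has weight $-1$. There are $32$ of them for each starting layer $i$, and their permutations have sign $(-1)^i$. For $u=(0,+)$ and $v=(2,+)$ this gives $q_u=-(32-16+16-16)$ and $q_{uv}=-(16-8+16-8)$. Altogether:

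| input | $u$ | $v$ | $s$ | $q_\emptyset$ | $q_u+q_v$ | $q_{uv}$ |
|---|---|---|---|---|---|---|
| path | $(0,+)$ | $(4,+)$ | $8$ | $0$ | $0$ | $16$ |
| cycle | $(0,+)$ | isolated | $0$ | $0$ | $-16$ | $0$ |
| cycle | $(0,+)$ | $(2,+)$ | $0$ | $0$ | $-32$ | $-16$ |

The last two rows force $\beta=\gamma=0$, which contradicts the first row. ∎

#### A.3.2 Proof of Theorem 2

**A functional on blocks.** Call the two terminals $p$ and $q$. Consider the following vectors in $\mathcal V_2(m)$:

1. all mixtures;
2. all classes with an isolated terminal;
3. all sums $\sum_{\pi\in\mathrm{Sym}(I\cup\{z\})}[\pi B]$, where $B$ is a 2-graph with interior $I$ and no isolated node, and $z\in\{p,q\}$.

A vector of type 3 depends only on $z$ and on the 1-graph obtained from $B$ by making $z$ interior. So types 2 and 3 contribute at most $4u_1(m)$ vectors. By Lemmas 3(c) and 4, we can fix an $m$ for which the three types together do not span $\mathcal V_2(m)$.

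Each of these vectors involves only graphs with one common interior size. Hence there is a nonzero linear functional $\lambda$ that vanishes on all of them and is supported on graphs with exactly $b$ interior nodes, for some $b\le2m$. The choices of $m$, $b$ and $\lambda$ do not depend on $k$ or $n$. Put $w=8m+4$.

**A functional on polynomials.** Let $t\ge4$ be the least even integer with $N:=t(b+1)>k$. Then $N\le k+w$. Choose $W\subseteq[n]$ of size $N$, and divide it into nodes $z_1,\dots,z_t$ and sets $I_1,\dots,I_t$ of size $b$. Indices are taken modulo $t$. Window $i$ is $(I_i,\{z_i,z_{i+1}\})$, and its terminal of odd index plays the role of $p$. No pair of nodes lies in two windows.

A *necklace* is a multigraph $G=B_1+\dots+B_t$, where $B_i$ has $m$ edges and lies inside window $i$. Define a linear functional $\Lambda$ on polynomials by
$$\Lambda(a^G)=\prod_{i=1}^t\lambda([B_i])$$
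for necklaces, and $\Lambda(a^G)=0$ for all other monomials. Call a necklace *full* if every $B_i$ is simple and covers all $b+2$ nodes of its window. Because $\lambda$ vanishes on type 2, only full necklaces have $\Lambda(a^G)\ne0$.

**$\Lambda$ vanishes on the 0-features of $\mathcal F_{N-1}$.** Let $\tau$ be a term of level $0$ whose gates have levels at most $N-1$. Only histories for which $G(h)$ is a necklace contribute to $\Lambda(\tau)$, and these fit every window. Group them by their $t$ profiles. We show that each group contributes zero.

Suppose first that the profile of some window $i$ has two nonzero entries. Apply Lemma 5 to this window. Within a class, the edges of all other windows stay fixed at their leaves. So the group is a union of classes, and the factors $\lambda([B_j])$ with $j\ne i$ are constant on each class. The sum of $[B_i]$ over a class is a multiple of a mixture, on which $\lambda$ vanishes.

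Suppose next that each window $i$ receives all its edges from one leaf $\ell_i$. Discard the histories whose necklace is not full. In each remaining history, $S_{\ell_i}$ contains all of window $i$. No set has $N$ nodes, so if any history remains, we can fix an $i$ with $\ell_i\ne\ell_{i+1}$.

Let $\mathrm{Sym}(I_i\cup\{z_{i+1}\})$ act at the leaf $\ell_i$, as Lemma 2(a) permits. An edge meeting $I_i\cup\{z_{i+1}\}$ belongs to window $i$ or window $i+1$, and $\ell_i$ holds no edge of window $i+1$. So the action relabels $B_i$ and changes nothing else. The sum of $[B_i]$ over an orbit is a multiple of a vector of type 3, on which $\lambda$ vanishes. Thus $\Lambda(\tau)=0$.

**$\Lambda$ does not vanish on some homomorphism polynomial.** Let $F$ be a full necklace. Every monomial with $\Lambda\ne0$ covers $W$, so only bijections $V(F)\to W$ contribute to $\Lambda(\hom(F,\cdot))$. Therefore
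$$\Lambda(\hom(F,\cdot))=|\mathrm{Aut}F|\sum_{G\text{ on }W,\ G\cong F}\Lambda(a^G).$$
Suppose this is zero for every full necklace $F$. Then $\sum_G\Lambda(a^G)\,\Phi(G)=0$ for every isomorphism-invariant function $\Phi$ of graphs on $W$.

We construct a $\Phi$ for which this fails. Take a set $U=I\cup\{p,q\}$ with $|I|=b$, a weighted graph $D=(d_{xx'})$ on $U$, and positive node weights $(\eta_x)_{x\in U}$. Let
$$\Phi(G)=\sum_{\psi:W\to U}\ \prod_{v\in W}\eta_{\psi(v)}\prod_{uv\in E(G)}d_{\psi(u)\psi(v)} .$$
Define a $U\times U$ matrix by
$$M_{xx'}=\sum_B\lambda([B])\sum_{\substack{\psi:U\to U\\ \psi(p)=x,\ \psi(q)=x'}}\ \prod_{v\in I}\eta_{\psi(v)}\prod_{uv\in E(B)}d_{\psi(u)\psi(v)},$$
where $B$ ranges over the simple graphs on $U$ with $m$ edges.

The coefficient of $\prod_{v\in I}\eta_v$ in $M_{pq}$ is $b!\sum_B\lambda([B])\,d^B$, which is a nonzero polynomial. So we can choose $D$ and $\eta>0$ with $M\neq0$. Put $Y=\mathrm{diag}(\eta)$ and $Q=Y^{1/2}MY^{1/2}$. Consecutive windows have opposite orientations, so
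$$\sum_G\Lambda(a^G)\,\Phi(G)=\mathrm{tr}\big((QQ^{\mathsf T})^{t/2}\big)>0 .$$
This is a contradiction. Hence some full necklace $F$ has $\Lambda(\hom(F,\cdot))\ne0$. This value does not depend on $n\ge N$, so $\hom(F,\cdot)\notin\mathcal F_{N-1}$ for all such $n$.

**Properties of $F$.** The bags $I_i\cup\{z_i,z_{i+1},z_1\}$ form a path decomposition of width at most $b+2\le w$. All degrees are at most $2m\le w$. If $F$ were disconnected, $\hom(F,\cdot)$ would be a product of homomorphism polynomials of graphs with fewer than $N$ nodes, and so would lie in $\mathcal F_{N-1}$. Thus $F$ is connected. ∎

#### A.3.3 Proof of Theorem 3

We use the independence of connected homomorphism counts (see [14]) and the behaviour of graph invariants under disjoint union (compare [15]). All terms below have gate levels at most $N-1$, and we evaluate them on weighted graphs of all sizes.

**Coordinates.** For each connected multigraph $H$, including the single node $K_1$, let $y_H(A)=\hom(H,A)$. These functions are linearly independent, because their expansions in injective counts are triangular. They satisfy $y(A\oplus A')=y(A)+y(A')$, where $\oplus$ is the block-diagonal sum. So in any finite set of coordinates, the vectors $y(A)$ with $A$ integral span the space and are closed under addition. In particular, no nonzero polynomial vanishes on all of them.

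Let $\tau$ be a term of level $0$. Group its histories by the union of their sets. This writes $\tau$ as a rational combination of injective counts, with coefficients independent of $n$. Hence $\tau(A)=p_\tau(y(A))$ for a unique rational polynomial $p_\tau$. This polynomial is homogeneous when $y_H$ is given weight $|E(H)|$. Let $\mathcal R$ be the real span of all $p_\tau$. It is an algebra containing $1$ and $y_{K_1}=n$.

**$\mathcal R$ is closed under partial derivatives.** Fix a weighted graph $A'$. For any term $\tau$ and any set $S'$ of nodes of $A'$, the map $S\mapsto\tau(A\oplus A')(S\cup S')$ is a linear combination of terms evaluated on $A$, with coefficients independent of $A$. This follows by induction on $\tau$:

- At a leaf, each component of $P$ lies either in $S$ or in $S'$.
- Products preserve the property.
- The sums $\mathsf L$ and $\mathsf R$ split into a sum over nodes of $A$ and a finite sum over nodes of $A'$.

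So for $f\in\mathcal R$, the polynomial map $\xi\mapsto f(\cdot+\xi)\bmod\mathcal R$ vanishes at every $\xi=y(A')$. It therefore vanishes identically. Differentiating in $\xi$ shows that all partial derivatives of $f$ lie in $\mathcal R$.

**$\mathcal R$ is generated by linear forms.** Let $\mathcal L$ be the space of linear forms in $\mathcal R$. Choose linear coordinates $(x,x')$ such that $x$ is a basis of $\mathcal L$. Suppose $f\in\mathcal R\setminus\mathbb R[x]$ has least ordinary degree. All its partial derivatives then lie in $\mathbb R[x]$, which forces $f=g(x)+\ell(x')$ for a linear form $\ell$. Now $\ell=f-g$ lies in $\mathcal L$, so $\ell=0$. This is a contradiction, and so $\mathcal R=\mathbb R[\mathcal L]$.

**The two graphs.** We may assume $d\ge|E(F)|$. The space $\mathcal L$ is graded by weight and is defined over $\mathbb Q$. Let $\mathcal L_d$ be its part of weight at most $d$. Every term of level $0$ and degree at most $d$ is a polynomial in $\mathcal L_d$.

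By Theorem 2, $y_F\notin\mathcal L_d$. Hence there is a rational vector $\delta$, in the coordinates of weight at most $d$, that is annihilated by $\mathcal L_d$ and has $\delta_F\ne0$. Some nonzero multiple of $\delta$ is an integer combination of vectors $y(A')$ with $A'$ integral. Collecting the positive and the negative summands with $\oplus$ writes this multiple as $y(A)-y(B)$.

All forms in $\mathcal L_d$ agree on $A$ and $B$, and $y_F$ does not. Since $y_{K_1}\in\mathcal L_d$, the two graphs have equally many nodes. ∎

#### A.3.4 Proof of Theorem 4

Let $r=1$ in part 1 and $r=0$ in part 2. Fix an $r$-set $Z$. For each $b\le2m$, fix a window $(I,Z)$ with $|I|=b$. For an $r$-feature $f$, define
$$\theta_b(f)=\sum_G\big(\text{coefficient of }a^G\text{ in }f(Z)\big)\,[G],$$
where $G$ ranges over the multigraphs with $m$ edges on $I\cup Z$. The linear map $\theta=\sum_b\theta_b$ is injective on homogeneous multilinear equivariant features of degree $m$. So it suffices to bound the span of $\theta(\tau)$ over terms $\tau$ of degree $m$.

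If $\tau$ has at least two nonempty leaves, then $\theta(\tau)$ lies in the span of the mixtures by Lemma 5. In part 2, first expand each base feature into features $\mathrm{sub}_P$ of the same degree. By Lemma 4, these terms contribute dimension $o(u_r(m))$ along an infinite sequence of $m$. It remains to treat terms with one nonempty leaf.

In part 1, let that leaf carry $P$. By Lemma 2(b), $\tau(Z)$ is a combination of the sum over copies of $P$ that meet $Z$ and the sum over copies that avoid it. Only simple $P$ contribute to $\theta$. This gives dimension at most $2u_0(m)$, which is $o(u_1(m))$ by Lemma 3(c).

In part 2, $\tau$ is a multiple of $\sum_{|S|=i}\hom(H,A[S])$ for some $i$. So each $\theta_b(\tau)$ is a multiple of $\theta_b(\hom(H,\cdot))$. Isolated nodes of $H$ contribute only a scalar. A multigraph with $m$ edges, no isolated nodes and treewidth at most $j$ is described by a nice tree decomposition. This is a binary tree of size $O_j(m)$ with labels from an alphabet that depends only on $j$. Hence there are at most $C_j^m$ choices of $H$, for a constant $C_j$. These terms contribute dimension at most $(2m+1)C_j^m$, which is $o(u_0(m))$ by Lemma 3(a). ∎

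#### A.3.5 Proof of Theorem 5

We record the position of a node by its multiplicity. The *shape* of a multiset is its sorted list of multiplicities. The indicator of a shape is a base feature, so the network can restrict any feature to a given shape.

Let $\mu_i=w+2-i$. For $r\le w+1$, let $g$ be a function on $r$-tuples of distinct nodes. Represent $g$ by the feature that equals $g(x_1,\dots,x_r)$ on the multiset with $\mu_i$ copies of each $x_i$, and is zero on all other shapes. These multisets have at most $K$ elements. The network can perform four operations on represented functions.

1. *Multiplying.* Products are pointwise. The weight $a_{x_ix_j}$ is a base feature, because the multiplicities are distinct.

2. *Appending an unused argument.* Apply $\mathsf L$ a total of $\mu_{r+1}$ times, restricting after the $i$-th step to the shape $(\mu_1,\dots,\mu_r,i)$. Since $i<\mu_r$, each sum has only one contributing summand.

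3. *Summing over the last argument.* Go through the same shapes in reverse, using $\mathsf R$. Each step has one contributing summand, except the final one, which sums over all nodes different from the remaining arguments.

4. *Exchanging arguments $i$ and $i+1$.* Apply $\mathsf R$ and restrict to the shape in which $\mu_i$ is lowered to $\mu_{i+1}$. Then apply $\mathsf L$ and restrict to the original shape. The result is $g$ plus the exchanged version of $g$. Subtract $g$.

A function on arbitrary tuples is a finite family of functions on tuples of distinct nodes, one for each equality pattern. A sum over one coordinate splits into a sum over new nodes and finitely many coincidences with the other coordinates. So the four operations implement products, multiplication by $a_{x_ix_j}$, and the addition, permutation and summation of coordinates, for tuples of length at most $w+1$. These are the steps of the usual dynamic program for $\hom(F,A)$ along a tree decomposition of width $w$. ∎
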